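\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\str}{\boldsymbol{y}}
\newcommand{\eos}{\textsc{eos}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\dist}{\mathrm{dist}}

\title{Rational-Weight ReLU Recurrent Language Models\\ Can Be Simulated Exactly in Quasi-Linear Time}
\author{Claude}
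\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constructions that establish the expressivity of recurrent neural language models (LMs) often let the precision of the hidden state grow linearly with the string. It has been unclear how much power this grants, since the direct simulation of $n$ recurrent steps takes quadratic time. We prove an almost tight upper bound. Fix any recurrent network with rational weights and piecewise-affine updates, such as a ReLU network, whose output is the softmax or the normalization of a rational piecewise-affine map. A multitape Turing machine can follow the network on-line for $n$ symbols in time $O(n\log^2 n)$, finding every activation pattern exactly, and can sample exactly from the LM in the same expected time. In the other direction, there is a ReLU LM with four neurons whose next-symbol probabilities take $\Omega(n\log n)$ time to compute on-line on any deterministic multitape machine, even with a small constant error. Real-time ReLU LMs are therefore stronger than real-time Turing machines, but only by logarithmic factors. For these networks we also obtain a time hierarchy that is tight up to logarithmic factors, and an evaluation algorithm that rereads its input and uses only $O(\sqrt{n}\log^{3/2}n)$ space.
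\end{abstract}

\section{Introduction}

A theory of neural language models (LMs) should say what an architecture can express and what it cannot. For recurrent neural networks (RNNs) with ReLU activations and rational weights, the first half is well developed. Such networks simulate Turing machines \citep{ss95,nowak23}. \citet{svete24} show that, with a normalizing output function and one step per symbol, they express the LM of every probabilistic finite-state automaton, including the non-deterministic ones. These results draw on the same resource: after $t$ symbols, a neuron may hold $\Theta(t)$ bits. \citet{svete24} observe that this much precision suffices for every real-time rational ReLU network, and they list the absence of upper bounds first among the limitations of their work.

To bound a family of LMs from above, one simulates it in a model whose power is understood. The usual yardstick is time on a multitape Turing machine. A network adds and compares $t$-bit numbers in a single step, so simulating $n$ steps directly takes time of order $n^2$. We know of no better general bound. Rounding does not offer one, because the dynamics can be chaotic and a cancellation can make any low-order bit decisive. This leaves the power of $n$ recurrent steps anywhere between $n$ and $n^2$ steps of a Turing machine. At the lower end, precision is storage. At the upper end, it is a form of massive parallelism.

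We show that the answer lies just above the lower end. Our upper bounds hold for every fixed RNN with rational weights and piecewise-affine updates, with the output functions of Definition~\ref{def:lm}.
\begin{enumerate}
\item A multitape Turing machine can follow such a network on-line in time $O(n\log^2n)$ and sample exactly from its LM in the same expected time. A random-access machine can report next-symbol probabilities to any fixed accuracy with $O(\log^3t)$ work at every position $t$.
\item Some ReLU LM with four neurons forces every deterministic multitape machine to spend $\Omega(n\log n)$ time. The remaining gap is the cost of integer multiplication: if multiplication is charged linear time, the bound $\Theta(n\log n)$ is exact.
\item Recurrent steps and Turing machine steps are interchangeable up to logarithmic factors. Hierarchy theorems and lower bounds for Turing machines therefore transfer to these networks, regardless of their precision.
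\end{enumerate}
The main idea is that a vector in fixed dimension admits only boundedly many essentially different cancellations at each scale of precision. A simulator can thus work with short approximations and consult longer ones rarely. Table~\ref{tab:roadmap} gives a roadmap.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Task & Machine & Cost & Result\\
\midrule
Exact activation patterns, $n$ symbols & multitape, on-line & $O(n\log^2n)$ time & Theorem~\ref{thm:core}\\
Next-symbol probabilities, $n$ symbols & multitape, on-line & $O(n\log^2n)$ time & Corollary~\ref{cor:track}\\
 & & $\Omega(n\log n)$ for some LM & Theorem~\ref{thm:lower}\\
Exact sampling of $n$ symbols & multitape, fair coins & $O(n\log^2n)$ expected time & Corollary~\ref{cor:sample}\\
Probabilities at position $t$, fixed error & random access & $O(\log^3t)$ worst-case time & Theorem~\ref{thm:delay}\\
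Probabilities at position $n$, fixed error & multitape, off-line & $O(\sqrt n\log^{3/2}n)$ space & Corollary~\ref{cor:space}\\
\bottomrule
\end{tabular}
\caption{The cost of simulating a fixed piecewise-affine LM with rational weights. Direct simulation takes $O(n^2)$ time and $O(n)$ space.}
\label{tab:roadmap}
\end{table}

\section{Preliminaries}

\subsection{Language Modeling}

Let $\Sigma$ be an alphabet and $\overline\Sigma=\Sigma\cup\{\eos\}$. An autoregressive LM specifies a distribution $p(\cdot\mid\str)$ on $\overline\Sigma$ for each prefix $\str\in\Sigma^*$, and generates a string by drawing symbols until it draws $\eos$. It is \textbf{tight} if it stops with probability one. Two generators are \textbf{weakly equivalent} if they give every string the same probability. We also allow a generator to emit \textbf{scratch symbols}, which are deleted from its output, as in chain-of-thought generation \citep{nowak24}.

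\subsection{Turing Machines}

Our machines have finitely many one-dimensional tapes, and are deterministic unless we give them fair coins. A machine is \textbf{on-line} if it receives $y_{t+1}$ only after it has printed its report on $y_1\cdots y_t$. Its time on $n$ symbols is the largest number of steps it takes before completing the $n$th report.

\begin{definition}
An on-line machine \textbf{tracks} an LM $p$ with error $\epsilon_t$ if, after every prefix $y_1\cdots y_t$ of positive probability, it reports each value $p(a\mid y_1\cdots y_t)$, $a\in\overline\Sigma$, with additive error at most $\epsilon_t$.
\end{definition}

We write $\M(k)$ for a bound on the time needed to multiply $k$-bit integers. As usual, $\M(k)/k$ is nondecreasing and $\M(2k)=O(\M(k))$, and division costs $O(\M(k))$. On multitape machines we may take $\M(k)=O(k\log k)$ \citep{hvdh21}. Inside asymptotic bounds, $\log x$ means $\log_2(x+2)$. Hidden constants depend on the network.

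\subsection{Recurrent Neural Language Models}

\begin{definition}
A map $f\colon\Q^D\to\Q^{D'}$ is \textbf{piecewise affine} if there are finitely many rational affine forms, its \textbf{tests}, with the following property: on each set where all tests have constant sign ($-$, $0$ or $+$), $f$ agrees with a rational affine map. A \textbf{piecewise-affine RNN} consists of $\vh_0\in\Q^D$ and a piecewise-affine map $f_a\colon\Q^D\to\Q^D$ for each symbol $a$. Its states are $\vh_t=f_{y_t}(\vh_{t-1})$.
\end{definition}

Continuity is not required, and the class is closed under composition. It contains the ReLU \textbf{Elman RNNs} \citep{elman90}
\[
\vh_t=\ReLU(\mathbf U\vh_{t-1}+\mathbf V\vr(y_t)+\mathbf b)
\]
with rational parameters and symbol embeddings $\vr$. It also contains rational networks with Heaviside, saturated-linear or max units, stacks of such layers, and linear RNNs whose rational transition matrix depends on the current symbol.

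\begin{definition}\label{def:lm}
A \textbf{piecewise-affine LM} is a piecewise-affine RNN together with a piecewise-affine map $g\colon\Q^D\to\Q^{\overline\Sigma}$. Its next-symbol distribution is either always $\mathrm{softmax}(g(\vh_t))$ or always $g(\vh_t)/\|g(\vh_t)\|_1$. In the second case $g(\vh_t)$ must be nonnegative and nonzero after every prefix of positive probability.
\end{definition}

\paragraph{Output functions.}
For rational parameters, Definition~\ref{def:lm} covers the output functions in the constructions of \citet{svete24}. An affine map or a ReLU multi-layer perceptron followed by softmax is of the first kind. Softmax after a logarithm is of the second kind. So is sparsemax \citep{sparsemax}, with or without prior $\ell_1$-normalization of the state, because sparsemax is piecewise affine. Some restriction on the output is needed for any upper bound: one neuron can encode the whole prefix, and an arbitrary function of that neuron defines an arbitrary LM.

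\paragraph{Recognizers.}
To use an RNN as a recognizer, we fix two rational affine forms of its state, \emph{ready} and \emph{verdict}. After the input, the network is fed blanks until \emph{ready} is positive, and the sign of \emph{verdict} is its answer. In on-line recognition this happens after every input symbol. Both input symbols and blanks count as steps.

\section{Quasi-Linear Simulation}\label{sec:upper}

All our upper bounds on Turing machine time come from one theorem. It gives access to the hidden state with \emph{relative} accuracy. In particular, it returns signs and zeros exactly.

\begin{theorem}\label{thm:core}
Fix a piecewise-affine RNN and a finite set $\Phi$ of rational affine forms on its states. There is a multitape Turing machine that reads $y_1,y_2,\dots$ one symbol at a time. After reading $y_t$, it serves any number of requests $(\varphi,k)$, with $\varphi\in\Phi$ and $k\ge1$, by returning a floating-point number $v$ such that
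\[
|v-\varphi(\vh_t)|\le2^{-k}\,|\varphi(\vh_t)|.
\]
Its total time through the $n$th symbol is $O(\M(n)\log n)=O(n\log^2n)$, plus $O(\M(k)+\log k\log t)$ for each request $(\varphi,k)$ made at a time $t\le n$.
\end{theorem}

\begin{proof}[Proof intuition]
Clearing denominators turns the state into an integer vector $\vx$ of fixed dimension $d$. Everything that happens in the next $K$ steps is decided by values $\ell\vx$, where $\ell$ is an integer linear form with $O(K)$-bit coefficients. We keep a cache of at most $d$ such forms together with $O(K)$ leading bits of their values, and we evaluate a new form as a linear combination of the cached ones. If the combination cancels badly, we fetch the true value and exchange the new form into the cache. A dimension argument shows that at most $d(d+1)$ values are ever fetched, however long the entries of $\vx$ are (Appendix~\ref{app:cache}). The values are fetched from a larger cache that describes an older state. This gives $O(\log n)$ levels, each of total cost $O(\M(n))$ apart from exponent arithmetic. Appendix~\ref{app:core} gives the details.
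\end{proof}

\subsection{Tracking and Sampling}

The theorem first yields the next-symbol probabilities.

\begin{corollary}\label{cor:track}
Every piecewise-affine LM can be tracked with error $1/(t+1)$ by a multitape Turing machine in time $O(n\log^2n)$. For each fixed $\epsilon>0$, it can be tracked with error $\epsilon$ in time $O(\M(n)\log n)$.
\end{corollary}

\begin{proof}[Proof intuition]
Sign requests identify the active piece of the output function. Relative accuracy then handles both tiny normalizing constants and huge logits. See Appendix~\ref{app:lm}.
\end{proof}

For generation, the error can be removed altogether.

\begin{corollary}\label{cor:sample}
Every piecewise-affine LM, with or without scratch symbols, has a weakly equivalent multitape Turing machine with fair coins. Let $\tau$ be the number of symbols that the LM draws, and let $\tau_n=\min(\tau,n)$. For every $n\le\infty$, the machine draws the first $\tau_n$ symbols in expected time $O(\E[\tau_n\log^2\tau_n])$.
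\end{corollary}

\begin{proof}[Proof intuition]
We compare a uniform random number with the cumulative probabilities and refine both until the outcome is certain. The chance of needing $k$ bits decays exponentially in $k$. See Appendix~\ref{app:lm}.
\end{proof}

\subsection{Worst-Case Time per Symbol}

The machine of Theorem~\ref{thm:core} occasionally pauses for a long time. With random access and one more logarithmic factor, the pauses can be avoided.

\begin{theorem}\label{thm:delay}
For every piecewise-affine LM and fixed $\epsilon>0$, a random-access machine with logarithmic word size tracks the LM with error $\epsilon$ and takes $O(\log^3t)$ steps between $y_t$ and $y_{t+1}$, for every $t$.
\end{theorem}

\begin{proof}[Proof intuition]
We find all cancellations in advance, using a fast version of the rounding procedure of \citet{ft87}. It replaces the state by a short vector that behaves identically for a prescribed number of steps. One background process per scale keeps these vectors up to date. See Appendix~\ref{app:delay}.
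\end{proof}

\section{A Nearly Matching Lower Bound}

Real-time RNNs simulate real-time multitape machines \citep{ss95,nowak23}. Section~\ref{sec:upper} might suggest that the converse holds too. It fails, already for the standard architecture and a constant error.

To locate the remaining gap, we also consider machines with a \textbf{linear-time multiplication instruction}. This instruction reads two $k$-bit integers from the tapes and writes their product in $O(k)$ steps, scanning the cells it reads and writes.

\begin{theorem}\label{thm:lower}
There is a tight ReLU Elman LM with four neurons, sixteen symbols, rational weights and an affine softmax output such that every deterministic multitape Turing machine that tracks it with error $1/200$ takes time $\Omega(n\log n)$. This remains true for machines with a linear-time multiplication instruction.
\end{theorem}

\begin{proof}[Proof intuition]
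The network stores a number $\theta$ and multiplies it by a stream of bits, one bit per step. When $\theta$ is close to $(\sqrt5-1)/2$, any $k$ consecutive bits can almost be recovered from the next $k$ reports. The machine must therefore move $\Omega(n)$ bits through its tapes at each of $\Omega(\log n)$ scales. This is the overlap argument of \citet{ca69} and \citet{pfm74}. See Appendix~\ref{app:lower}.
\end{proof}

With the multiplication instruction, $\M(k)=O(k)$ and Corollary~\ref{cor:track} gives time $O(n\log n)$. For those machines, the worst-case cost of tracking a piecewise-affine LM with a small fixed error is thus $\Theta(n\log n)$.

\section{Consequences for Expressivity}

The simulation of Turing machines by RNNs loses only a constant factor. The following version for generators is implicit in \citet{ss95} and \citet{nowak24}. Appendix~\ref{app:cons} proves it, along with the two corollaries below.

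\begin{proposition}\label{prop:converse}
Every multitape Turing machine with fair coins that generates strings has a weakly equivalent rational ReLU Elman LM with scratch symbols and an affine sparsemax output. A run of $T$ machine steps corresponds to $O(T)$ symbols.
\end{proposition}

Together with Corollary~\ref{cor:sample}, this says that the two kinds of generator express the same distributions at the same cost, up to a factor $\log^2$ inside the expectation. For recognizers the equivalence holds in the worst case.

\begin{corollary}\label{cor:equiv}
Let $T(n)\ge n$.
\begin{enumerate}
\item A language is decided by a piecewise-affine RNN in $T\log^{O(1)}T$ steps if and only if it is decided by a multitape Turing machine in time $T\log^{O(1)}T$.
\item If $T$ is time-constructible, some language is decided by a rational ReLU Elman RNN in $O(T\log^4T)$ steps, but by no piecewise-affine RNN in $O(T)$ steps.
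\item There is a context-free language that no piecewise-affine RNN recognizes on-line in $o(n^2/\log^3n)$ steps.
\end{enumerate}
\end{corollary}

\citet{williams25} proved that multitape time $T\ge n$ can be simulated in space $O(\sqrt{T\log T})$. Applied to the direct simulation, this gives nothing beyond the linear space that the hidden state already occupies. Applied to ours, it shows that the hidden state never has to be written down.

\begin{corollary}\label{cor:space}
For every piecewise-affine LM and fixed $\epsilon>0$, the next-symbol probabilities after a positive-probability prefix of length $n$ can be computed with error $\epsilon$ in space $O(\sqrt n\log^{3/2}n)$, given two-way read-only access to the prefix. Moreover, for every $\delta>0$, some language decidable in linear space is decided by no piecewise-affine RNN in $O(n^{2-\delta})$ steps.
\end{corollary}

\section{Discussion}

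\paragraph{What linear precision provides.}
The constructions of \citet{svete24} and \citet{nowak23} use precision to store a probability vector or a stack. One might have hoped for cleverer constructions that pack many values into a neuron and perform a linear amount of useful work in every step. Theorem~\ref{thm:core} rules this out for piecewise-affine networks of fixed size. Whatever the encoding, a step is worth $O(\log^2n)$ elementary operations on average. Theorem~\ref{thm:lower} shows that it can be worth $\Omega(\log n)$.

\paragraph{RNNs and models of computation.}
\citet{ss95} established that rational networks and Turing machines are polynomially equivalent, and \citet{nowak23,nowak24} extended the connection to LMs. \citet{moore98} studied real-time recognizers with piecewise-linear updates and showed by a dimension argument that they miss some context-free languages. More recently, \citet{merrill26} compared linear and nonlinear RNNs in terms of parallel complexity, and \citet{nowak26} gave an algebraic account of recurrent LMs. Our results concern sequential time, at the resolution of logarithmic factors.

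That resolution matters when lower bounds are transferred. For example, \citet{abw15} give a fixed context-free grammar whose recognition in time $O(n^{\omega-\delta})$, where $\omega$ is the matrix multiplication exponent, would improve the best known algorithms for finding large fixed-size cliques. By Theorem~\ref{thm:core}, a piecewise-affine RNN that takes $O(n^{\omega-\delta})$ steps would do so too. The quadratic simulation would halve this exponent. It matters for comparing architectures as well. The idealized transformers of \citet{ms24} simulate $T$ machine steps with $O(T)$ intermediate tokens, so they reproduce the verdict of any real-time piecewise-affine RNN with $O(n\log^2n)$ such tokens.

\paragraph{Related algorithms.}
For a linear RNN the matrices are known in advance, and a balanced product tree gives the final state in time $O(\M(n)\log n)$. The difficulty with ReLU is that each matrix depends on signs computed from all earlier ones. Euclid's algorithm has the same feature. \citet{lehmer38}, \citet{knuth71} and \citet{schoenhage71} overcame it by predicting quotients from leading bits. That idea has been carried over to lattice reduction \citep{nsv11} and to the word problem in mapping class groups \citep{bs25}, using the geometry of each problem. Theorem~\ref{thm:core} can be read as an on-line version of it that applies to \emph{every} rational piecewise-affine system.

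Our levels of geometrically growing size follow \citet{hs66} and \citet{fs74}. That the signs of all short integer forms at a vector have a short description is due to \citet{ft87}. Our contribution is to maintain such a description along a trajectory. In Lemma~\ref{lem:cache} we do so lazily, with no Diophantine approximation. The generality is useful outside language modeling. For instance, Dynnikov coordinates make the braid group on a fixed number of strands into a piecewise-affine RNN that returns to its initial state exactly on trivial braids \citep{dehornoy08}. Theorem~\ref{thm:core} then solves that word problem on-line in time $O(n\log^2n)$.

\paragraph{The remaining logarithm.}
Euclid's algorithm on $n$-bit integers, with division performed by shifts and subtractions, is a piecewise-affine recurrence that runs for $O(n)$ steps. A simulation of all piecewise-affine RNNs in time $o(n\log^2n)$ would therefore improve on the bound $O(\M(n)\log n)$ of \citet{schoenhage71} for the greatest common divisor. To our knowledge, that bound is still the best one.

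\section{Conclusion}

We have bounded the power of rational piecewise-affine RNN LMs from above. Running such a model for $n$ symbols costs a multitape Turing machine $O(n\log^2n)$ time, and for some models it costs $\Omega(n\log n)$. Growing precision thus makes these networks slightly faster than Turing machines and no more than that. Questions about what they can compute in a given number of steps become, up to logarithmic factors, questions about ordinary time complexity.

\section*{Limitations}

The upper bounds require rational weights and piecewise-affine updates. They do not cover $\tanh$ networks, LSTMs, or other models that multiply two state-dependent quantities. The network is fixed and we have not optimized the constants. Those in our proof of Theorem~\ref{thm:delay} are exponential in the width. On ordinary multitape machines our bounds differ by a factor of $\log n$, and we prove the worst-case bound per symbol only with random access. The lower bound concerns worst-case prefixes, not typical samples. Finally, the two-way equivalence with Turing machines uses scratch symbols or blank steps. For strictly real-time LMs we give an upper bound and a separation, but not an exact characterization.

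\section*{Ethics Statement}

This work is mathematical and involves no data or human subjects.

\appendix

\section{Answering Many Linear Queries with Few Oracle Calls}\label{app:cache}

Vectors $\vx\in\Z^d$ are columns and forms $\ell\in\Z^d$ are rows. We write $\|\ell\|$ for the $\ell_1$-norm. The dimension $d$ is a constant.

\begin{definition}
A \textbf{$K$-query} about $\vx$ is a form $\ell\in\Z^d$ with $\|\ell\|\le2^K$. An \textbf{answer} to it is a binary floating-point number $v$ with at most $K+3$ significant bits such that $|v-\ell\vx|\le2^{-K}|\ell\vx|$.
\end{definition}

\begin{lemma}\label{lem:cache}
Let $2^K\ge8d$ and let $\vx\in\Z^d$ be unknown. There is an algorithm, the \textbf{cache}, that answers any adaptive sequence of $K$-queries about $\vx$ and forwards at most $d(d+1)$ of them to an oracle, which answers them as $6dK$-queries. The cache stores at most $d$ forms and oracle answers. Apart from the oracle, it spends time $O(\M(K)+E)$ per query, where $E$ bounds the bit length of the exponents.
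\end{lemma}

\begin{proof}
Let $\mathcal F=\{\ell\in\Z^d:\|\ell\|\le2^K\}$, $H=2^{dK}$ and $R=H^2$. Then $dH\le R/8$, and the oracle has relative error at most $R^{-3}$.

A minor of a matrix with at most $d$ rows from $\mathcal F$ is an integer of absolute value at most $H$. Cramer's rule therefore gives the following fact. If $\ell_1,\dots,\ell_r\in\mathcal F$ are linearly independent and $\ell\in\mathcal F$ lies in their span, then
\begin{equation}\label{eq:cramer}
\ell=\sum_{i=1}^r\lambda_i\ell_i\qquad\text{with }|\lambda_i|\le H,
\end{equation}
and each $\lambda_i$ is a ratio of two such minors.

\paragraph{The algorithm.}
The cache stores linearly independent forms $\ell_1,\dots,\ell_r\in\mathcal F$ and their oracle answers $v_1,\dots,v_r$. Initially $r=0$. Given a query $\ell$ outside the span of the stored forms, it forwards $\ell$ and stores it in a new slot.

Otherwise it computes the coefficients in \eqref{eq:cramer} and sets $m=\max\{|v_i|:\lambda_i\ne0\}$, with $\max\emptyset=0$. If $m=0$, then $\ell\vx=0$ and it returns $0$. Suppose $m>0$. Since $|\ell_i\vx|\le2|v_i|$,
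\[
\Bigl|\sum_i\lambda_iv_i-\ell\vx\Bigr|\le dH\cdot R^{-3}\cdot2m\le\frac{m}{4R^2}.
\]
The cache evaluates $\sum_i\lambda_iv_i$ with absolute error at most $m/(2R^2)$. After scaling by a power of two close to $m$, this needs only $O(K)$-bit arithmetic, because smaller terms can be truncated. The result $u$ satisfies
\begin{equation}\label{eq:u}
|u-\ell\vx|\le m/R^2.
\end{equation}
There are now two cases.
\begin{itemize}
\item If $|u|\ge m/R$, the cache returns $u$.
\item If $|u|<m/R$, it chooses $i$ with $\lambda_i\neq0$ and $|v_i|=m$, forwards $\ell$, and replaces $\ell_i$ by $\ell$. The stored forms remain independent because $\lambda_i\ne0$.
\end{itemize}
For a forwarded query, the cache returns the oracle's answer. All returned values are rounded to $K+3$ significant bits.

\paragraph{Correctness and time.}
In the first case, \eqref{eq:u} gives $|u-\ell\vx|\le|u|/R$. The relative error of $u$ is thus at most $1/(R-1)\le2^{-K}/7$. Oracle answers are more accurate still. Rounding adds relative error at most $2^{-K-2}$, so every returned value is an answer. Each query takes a constant number of arithmetic operations on $O(K)$-bit integers and on exponents.

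\paragraph{The number of forwarded queries.}
For $\rho\ge0$, define
\[
W(\rho)=\operatorname{span}\{\ell\in\mathcal F:|\ell\vx|\le\rho\},
\qquad
\delta(\ell)=\dim W(|\ell\vx|)\in\{0,\dots,d\}.
\]
These objects are used only in the analysis. Choose a basis of $W(\rho)$ among the forms that span it and apply \eqref{eq:cramer}. This shows that
\begin{equation}\label{eq:W}
|\ell'\vx|\le dH\rho\qquad\text{for all }\ell'\in\mathcal F\cap W(\rho).
\end{equation}
Suppose that $\ell$ replaces $\ell_i$. Then $\ell_i\vx\ne0$ and $m\le2|\ell_i\vx|$, so \eqref{eq:u} gives
\[
|\ell\vx|\le\frac{2m}{R}\le\frac{4|\ell_i\vx|}{R}<\frac{|\ell_i\vx|}{dH}.
\]
By \eqref{eq:W}, $\ell_i\notin W(|\ell\vx|)$. But $\ell_i\in W(|\ell_i\vx|)$, and this space contains $W(|\ell\vx|)$. Hence $\delta(\ell)<\delta(\ell_i)$. Each of the at most $d$ slots is therefore filled once and replaced at most $d$ times.
\end{proof}

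\section{Proof of the Simulation Theorem}\label{app:core}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
We reduce the network to an integer recurrence, arrange caches in levels, and count the visits to each level.

\paragraph{An integer recurrence.}
Let $q_0$ be a positive common denominator of $\vh_0$. Let $q$ be one for all affine pieces of all maps $f_a$. Put $d=D+1$ and $\vx_t=q_0q^t(\vh_t,1)\in\Z^d$. Then
\[
\vx_t=A_t\vx_{t-1},
\]
where $A_t$ belongs to a fixed finite set of integer matrices. It is determined by $y_t$ and the signs of finitely many fixed integer forms at $\vx_{t-1}$, which we again call tests.

Let $\|A\|$ be the largest $\ell_1$-norm of a row of $A$. This norm is submultiplicative, and $\|\ell A\|\le\|\ell\|\|A\|$. Choose an integer $c\ge1$ such that all the matrices and tests have norm at most $2^c$.

\paragraph{The levels.}
Set $b=6d$. Choose an integer $K_0\ge2c$ with $2^{K_0}\ge8d$, and let $K_j=K_0b^j$. At time $t$, define
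\[
t_j=b^j\lfloor t/b^j\rfloor,\qquad P_j=A_{t_j}A_{t_j-1}\cdots A_{t_{j+1}+1},
\]
where an empty product is the identity. Thus $t_0=t$ and $\vx_{t_j}=P_j\vx_{t_{j+1}}$, and $\|P_j\|\le2^{cb^{j+1}}$. Let $J$ be the least integer with $b^J>t$, so that $t_J=0$.

Level $j\le J$ answers $K_j$-queries about $\vx_{t_j}$. Level $J$ does so by computing $\ell\vx_0$ exactly and rounding. Each level $j<J$ stores $P_j$, the $j$th digit of $t$ in base $b$, and a cache from Lemma~\ref{lem:cache} with parameter $K_j$.

When this cache forwards $\ell$, we submit $\ell P_j$ to level $j+1$. This is a $K_{j+1}$-query, since
\[
\|\ell P_j\|\le2^{K_j+cb^{j+1}}\le2^{K_{j+1}/2+K_{j+1}/2}.
\]
Its value at $\vx_{t_{j+1}}$ is $\ell\vx_{t_j}$. Its answer has the accuracy that the cache requires, because $K_{j+1}=6dK_j$. By downward induction on $j$, all levels answer correctly.

\paragraph{Reading a symbol.}
On reading $y_t$, we submit the tests to level $0$, which still describes $\vx_{t-1}$. The signs of the answers determine $A_t$. We then increment the base-$b$ counter as follows, starting with $C=A_t$ and $j=0$.
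\begin{enumerate}
\item Replace $P_j$ by $CP_j$, empty the cache of level $j$, and increment its digit.
\item If the digit has reached $b$, reset it to $0$, set $C=P_j$, reset $P_j$ to the identity, and repeat with $j+1$. Otherwise stop.
\end{enumerate}
A level that acquires a cache for the first time starts with digit $0$ and the identity matrix. On entry to level $j$, the matrix $C$ is the product of the last $b^j$ step matrices, so the procedure maintains the definition of $P_j$. A cache is emptied exactly when $t_j$ changes. Between two such times it describes one fixed vector, as Lemma~\ref{lem:cache} requires.

\paragraph{Serving a request.}
For $\varphi\in\Phi$ there are fixed integer forms $\ell,\ell'$ with $\varphi(\vh_t)=\ell\vx_t/\ell'\vx_t$ and $\ell'\vx_t>0$. A request $(\varphi,k)$ thus reduces to two $K$-queries about $\vx_t$, with $K=k+O(1)$, and one division.

Given such a query $\ell$, let $j$ be least with $K_j\ge2K$. Suppose first that $j<J$. Compute $Q=P_0P_1\cdots P_{j-1}$ from left to right. Then $\vx_t=Q\vx_{t_j}$ and $\|Q\|\le2^{cb^j}\le2^{K_j/2}$. So $\ell Q$ is a $K_j$-query, and we submit it to level $j$. If $j\ge J$, we compute $\ell P_0\cdots P_{J-1}\vx_0$ exactly. All integers in that computation have $O(K)$ bits.

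\paragraph{Tape layout.}
Each query to a level $j\le J$ has an integer value with $O(b^J)$ bits. Exponents therefore have $O(J)$ bits. The data of level $j$, including room for one pending query, fit in a record of length $O(b^j+J)$. We keep the records on one tape in the order $0,1,2,\dots$ and do arithmetic on separate tapes. When $J$ increases, we rewrite the tape with wider fields in time $O(b^J)$. Through time $n$, this costs $O(n)$ in total.

A \emph{visit} to level $j$ is one update or one query at that level, excluding work at higher levels. Updates and forwarded queries move the head between adjacent records and back. Including this movement, a visit made by time $n$ costs $O(\M(b^j)+\log n)$.

\paragraph{Total time.}
First leave aside the visits that requests make directly. Level $0$ then has $O(1)$ visits per symbol. Level $j\ge1$ has at most $n/b^j$ updates. Level $j-1$ forwards queries only while $t_{j-1}>0$, and at most $d(d+1)$ of them for each value of $t_{j-1}$. This bound holds whatever queries level $j-1$ receives, including those caused by requests. Level $j$ thus receives at most $d(d+1)n/b^{j-1}$ forwarded queries. With $J$ taken at time $n$, the total is
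\[
\sum_{j=0}^{J}O\!\left(\frac{n}{b^j}\right)\bigl(\M(b^j)+\log n\bigr)=O(\M(n)\log n).
\]
In addition, a request at time $t$ passes over $O(\log k)$ records, multiplies matrices of geometrically growing size $O(k)$, and makes two direct visits. This costs $O(\M(k)+\log k\log t)$.
\end{proof}

\section{Proofs for Tracking and Sampling}\label{app:lm}

Let $\Phi$ contain the tests of $g$ and, for each affine piece of $g$, its coordinates, their sum and their pairwise differences.

\begin{lemma}\label{lem:head}
After a prefix of length $t$ and positive probability, all next-symbol probabilities can be computed with additive error $2^{-k}$ at an additional cost of $O(k^2+\log k\log t)$ in Theorem~\ref{thm:core}.
\end{lemma}

\begin{proof}
A constant number of sign requests identify the affine piece of $g$ at $\vh_t$. For a normalized output, each probability is a ratio of two forms in $\Phi$ and lies in $[0,1]$. Requests with parameter $k+O(1)$ suffice.

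For a softmax output, sign requests identify a largest logit $g_{a^*}$. Put $u_a=g_{a^*}(\vh_t)-g_a(\vh_t)\ge0$ and request $\tilde u_a$ with relative error $\eta=2^{-k-O(1)}\le1/2$. By the mean value theorem,
\[
|e^{-\tilde u_a}-e^{-u_a}|\le\eta\,u_ae^{-u_a/2}\le\eta.
\]
If $\tilde u_a$ exceeds $k+O(1)$, we replace $e^{-\tilde u_a}$ by $0$. Otherwise we evaluate it to $k+O(1)$ bits, which takes time $O(k^2)$ \citep{brent76}. The normalizer $\sum_ae^{-u_a}$ is at least $1$, so dividing by it increases the error by only a constant factor.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:track}]
For error $1/(t+1)$, use Lemma~\ref{lem:head} with $k=J\lceil\log_2b\rceil=O(\log t)$, where $b^J\ge t+1$ as in Appendix~\ref{app:core}. The additional cost is $O(\log^2t)$ per symbol. For a fixed error, $k$ is constant and the additional cost is $O(\log t)$ per symbol. If the prefix has probability zero and a normalizer vanishes, the machine reports an arbitrary value.
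\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Partition $[0,1)$ into consecutive intervals whose lengths are the next-symbol probabilities. Let $U$ be uniform on $[0,1)$, with its bits drawn on demand. In round $k=1,2,\dots$, draw the $k$th bit of $U$ and compute all endpoints with error $O(2^{-k})$ by Lemma~\ref{lem:head}. Stop when these approximations certify which interval contains $U$.

Round $k$ fails only if $U$ is within $O(2^{-k})$ of an endpoint, which has probability $O(2^{-k})$. So the procedure stops almost surely and returns each symbol with exactly the right probability. Given the past, its expected additional cost at position $t$ is
\[
\sum_{k\ge1}O(2^{-k})\,(k^2+\log k\log t)=O(\log t).
\]
The machine halts on $\eos$. It feeds any other symbol to the simulation, and prints it unless it is a scratch symbol. On every run, the basic cost in Theorem~\ref{thm:core} is $O(\tau_n\log^2\tau_n)$. The additional costs have expectation $\sum_{t\le n}\Pr[\tau\ge t]\,O(\log t)=O(\E[\tau_n\log\tau_n])$.
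\end{proof}

\section{Proof of the Worst-Case Bound}\label{app:delay}

We keep the recurrence $\vx_t=A_t\vx_{t-1}$ and the constant $c$ from Appendix~\ref{app:core}. Write $\vz\equiv_K\vx$ if $\ell\vz$ and $\ell\vx$ have the same sign for all integer forms with $\|\ell\|\le2^K$. If $P$ is a product of $s$ step matrices, then
\begin{equation}\label{eq:push}
\vz\equiv_K\vx\quad\Longrightarrow\quad P\vz\equiv_{K-cs}P\vx.
\end{equation}
The next lemma is the decomposition of \citet{ft87}, with continued fractions in place of lattice reduction. We use the following classical fact. Given a rational $\alpha$ with $O(L)$ bits, the last convergent with denominator $q\le2^L$ can be computed in time $O(\M(L)\log L)$ \citep{schoenhage71,wp03}. It satisfies $\dist(q\alpha,\Z)<2^{-L}$.

\begin{lemma}\label{lem:ft}
Given $K\ge1$ and $\vx\in\Z^d$ with $O(K)$-bit entries, one can compute in time $O(\M(K)\log K)$ a vector $\vz\in\Z^d$ with $\vz\equiv_K\vx$ and $\|\vz\|_\infty\le2^{CK}$. The constant $C$ depends only on $d$.
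\end{lemma}

\begin{proof}
If $\vx=0$, return $0$. Otherwise let $m=\|\vx\|_\infty$, $\alpha_i=x_i/m$ and $L_i=2^{d-i}(K+1)$. For $i=1,\dots,d$ in turn, find $1\le q_i\le2^{L_i}$ with $\dist(q_1\cdots q_i\alpha_i,\Z)<2^{-L_i}$. Put $q=q_1\cdots q_d$. Since $\sum_{j>i}L_j=L_i-(K+1)$, we have $\dist(q\alpha_i,\Z)<2^{-K-1}$ for every $i$.

Let $p_i$ be the integer nearest to $q\alpha_i$, and put $\vr=q\vx-m\vp$. Then $\|\vr\|_\infty<2^{-K}m$. Also $r_i=0$ whenever $\alpha_i\in\{0,1,-1\}$, so $\vr$ has strictly smaller support than $\vx$. For $\|\ell\|\le2^K$,
\[
q\,\ell\vx=m\,\ell\vp+\ell\vr\qquad\text{and}\qquad|\ell\vr|<m.
\]
So $\ell\vx$ has the sign of the integer $\ell\vp$ if that is nonzero, and the sign of $\ell\vr$ otherwise.

Recursively compute $\vz'\equiv_K\vr$ and return $\vz=(2^K\|\vz'\|_\infty+1)\vp+\vz'$. The same sign rule holds for $\vz$, so $\vz\equiv_K\vx$. The recursion has depth at most $d$, and $\|\vp\|_\infty\le q\le2^{2^d(K+1)}$. This gives both the size bound and the time bound.
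\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
The signs of finitely many fixed forms at $\vx_t$ determine the next-symbol probabilities to within $\epsilon$. To see this, first identify the piece of $g$. Then, for a large constant $N$, compare each $g_a$ with the multiples $(i/N)\sum_{a'}g_{a'}$, $0\le i\le N$, in the normalized case. In the softmax case, compare each $g_a-g_{a'}$ with the numbers $i/N$, $|i|\le N^2$. Choose an integer $\beta\ge4c$ such that all these forms have norm at most $2^\beta$.

For each $j\ge0$ and each multiple $s$ of $2^j$, we compute a vector $\vz_j(s)\equiv_{\beta2^j}\vx_s$ with $O(2^j)$-bit entries. We take $\vz_j(0)=\vx_0$. Call the period between $y_t$ and $y_{t+1}$ \emph{round $t$}. For $s>0$, the job that computes $\vz_j(s)$ is spread over rounds $s,\dots,s+2^j-1$.

The job works as follows. Let $s'$ be the largest nonnegative multiple of $2^{j+1}$ with $s'\le s-2^{j+1}$, or $0$ if there is none. Then $s-s'<2^{j+2}$, and $\vz_{j+1}(s')$ is available before round $s$. The job computes $P=A_s\cdots A_{s'+1}$ by a balanced product tree. Since $\beta2^{j+1}-c2^{j+2}\ge\beta2^j$, \eqref{eq:push} gives $P\vz_{j+1}(s')\equiv_{\beta2^j}\vx_s$. The job shortens this vector by Lemma~\ref{lem:ft}. It takes $O(2^j(j+1)^2)$ multitape steps, each of which the random-access machine simulates in constant time. So it needs $O((j+1)^2)$ steps in each of its rounds.

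In round $t$, the machine finds $A_t$ from $y_t$ and $\vz_0(t-1)$, and records it in an array. It then advances the one current job of each level $j\le\log_2t$. This completes $\vz_0(t)$, from which it reads off the report. The round takes $\sum_{j\le\log_2t}O((j+1)^2)=O(\log^3t)$ steps.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We define the LM, choose a family of inputs, and bound the information that crosses each point in time.

\paragraph{The language model.}
There are two \emph{load} symbols, indexed by $s\in\{0,1\}$. There are fourteen \emph{work} symbols $(u,e)$, with $u\in\{0,1\}$ and $e\in\{-2,\dots,4\}$. We embed a symbol as $(\iota,s,u,e)$, where load symbols have $\iota=1$ and $u=e=0$, and work symbols have $\iota=s=0$. For a state $(h_1,h_2,h_3,h_4)$, abbreviate $\theta=h_1+h_2$ and $x=h_3+h_4-1$. The initial state is $(0,0,0,1)$, and the update is
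\begin{align*}
h_1'&=\ReLU\bigl((\theta+s)/2+\iota-1\bigr), & h_2'&=\ReLU(\theta-\iota),\\
h_3'&=\ReLU(\theta+u-1), & h_4'&=\ReLU(2x-e+1).
\end{align*}
The logit of $\eos$ is $x$ and all other logits are $0$. The probability of $\eos$ is thus $\pi(x)=\exp(x)/(\exp(x)+16)$. Since $x\ge-1$ in every state, the LM is tight.

We always have $\theta\in[0,1]$. A load symbol maps $\theta$ to $(\theta+s)/2$, and it keeps $x$ at $0$ if $x=0$. A work symbol leaves $\theta$ unchanged. If $|2x-e|\le1$, it maps $x$ to
\begin{equation}\label{eq:x}
x'=2x-e+u\theta\in[-1,2].
\end{equation}

\paragraph{The inputs.}
Fix a machine that tracks this LM with error $1/200$, and let $n$ be a large power of two. We bound its time $T$ on $4n$ symbols. This suffices because running time is nondecreasing in the length. We may assume $T\le n^2$.

The first $3n$ symbols load a number $\theta$ with $|\theta-\phi|\le2^{-3n}$, where $\phi=(\sqrt5-1)/2$. They are followed by work symbols $(u_t,e_t)$ for $t=1,\dots,n$, in which the bits $u_t$ are independent and uniform. Let $x_t$ be the value of $x$ after the $t$th work symbol, so $x_0=0$.

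We choose $e_t$ from the machine's preceding report. Let $\hat x\in[-1,2]$ be the point where $\pi$ is closest to the reported probability of $\eos$, and let $e_t$ be a nearest integer to $2\hat x$, with a fixed rule for ties. On $[-1,2]$ we have $\pi'>1/50$. So $x_{t-1}\in[-1,2]$ implies $|\hat x-x_{t-1}|\le1/4$, and hence $|2x_{t-1}-e_t|\le1$. By induction, \eqref{eq:x} holds at every step.

For an integer $m\ge1$, let $r$ be the integer nearest to $m\phi$. Then
\[
1\le|r^2+rm-m^2|=|r-m\phi|\cdot|r-m\phi+\sqrt5\,m|\le3m\,|r-m\phi|.
\]
Consequently, for $k\le n/2$ and $1\le m<2^k$,
\begin{equation}\label{eq:sep}
\dist(m\theta,\Z)\ge\frac1{3m}-m2^{-3n}\ge\frac{2^{-k}}4.
\end{equation}

\paragraph{One pair of intervals.}
Let $k\le n/2$ be a power of two and let $a<n$ be a nonnegative multiple of $2k$. Put $I=\{a+1,\dots,a+k\}$ and $I'=\{a+k+1,\dots,a+2k\}$. Let $\omega(I,I')$ be the number of tape cells scanned both while the machine processes the work symbols in $I$ and while it processes those in $I'$. Fix the bits outside $I$, and put $Y=\sum_{t\in I}2^{a+k-t}u_t$, which is uniform on $\{0,\dots,2^k-1\}$.

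Consider a message that lists the following data as of the end of $I$: the control state, the head positions, the digit $e_{a+k+1}$, and the locations and contents of the cells counted by $\omega(I,I')$. On each tape these cells form an interval. So the message has at most $C(\omega(I,I')+\log_2n)$ bits, for a constant $C$.

A decoder that knows the fixed bits can run the machine up to the start of $I$. In particular, it knows $x_a$. Given the message, it can also run the machine through $I'$: any cell scanned during $I'$ is either listed in the message or unchanged since the start of $I$. It thereby learns $e_t$ for all $t\in I'$. By \eqref{eq:x},
\[
x_{a+2k}=2^kx_{a+k}+\sum_{t\in I'}2^{a+2k-t}(u_t\theta-e_t)\in[-1,2].
\]
This confines $x_{a+k}$ to a known interval of length $3\cdot2^{-k}$. Moreover, $x_{a+k}\equiv2^kx_a+Y\theta\pmod1$. By \eqref{eq:sep}, at most $13$ values of $Y$ are consistent with the message.

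Messages shorter than $k-5$ bits therefore account for fewer than $13\cdot2^{k-5}<2^{k-1}$ values of $Y$. With probability at least $1/2$, the message has at least $k-5$ bits. Hence there is a constant $C'$ such that
\[
\E[\omega(I,I')]=\Omega(k)\qquad\text{whenever }k\ge C'\log_2n.
\]

\paragraph{Summing over scales.}
Each cell counted by $\omega(I,I')$ gives two consecutive scans of that cell, the first during $I$ and the second during $I'$. These two times determine the pair $(I,I')$, because the intervals are siblings in the dyadic tree. The sum of all the $\omega(I,I')$ is therefore at most $T$ times the number of tapes. There are $n/(2k)$ pairs for each $k$, and $\Omega(\log n)$ powers of two between $C'\log_2n$ and $n/2$. Taking expectations gives $T=\Omega(n\log n)$.

The argument uses only that the machine's behavior depends on the cells it scans, and that it scans $O(1)$ cells per step. It thus applies unchanged to machines with the multiplication instruction.
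\end{proof}

\section{Proofs of the Consequences}\label{app:cons}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
With a constant slowdown, we may assume that the machine has a finite control and binary stacks, and that it consumes one fair bit per step. We may also assume that its control state determines whether it prints a symbol, prints nothing, or halts.

Following \citet{ss95}, encode the control state as a one-hot vector and a stack $s_1s_2\cdots s_r$ as $w=\sum_i(2s_i+1)4^{-i}$. Let $\sigma(v)=\ReLU(v)-\ReLU(v-1)$. The top bit is $\sigma(4w-2)$, and $\sigma(4w)$ indicates that the stack is nonempty. Given the top bit, pushing and popping are affine. A bit $\beta$ gates a value $v\in[0,1]$ through $\ReLU(v+\beta-1)$. Hence a rational feedforward ReLU network of some fixed depth $L\ge2$ maps a configuration and a coin to the next configuration, with bounded activations. We let its first layer carry a copy of the control state.

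The Elman RNN has one group of neurons per layer and a one-hot clock of period $L$. Group $i$ computes layer $i$ from group $i-1$. Group $1$ computes the first layer from group $L$ and the input symbol. Unless the clock selects a group, we subtract a large constant from its pre-activations, which sets the group to zero. Initially group $L$ is selected and holds the starting configuration.

When group $L$ is selected, the LM draws one of two scratch symbols uniformly, and this symbol serves as the coin. When group $1$ is selected, it emits the symbol prescribed by the copied control state, or $\eos$ if that state halts. In all other cases it emits a blank scratch symbol. These probabilities are affine in the hidden state, and sparsemax fixes every probability vector. Each machine step takes $L$ symbols.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Apply Theorem~\ref{thm:core} with sign requests for \emph{ready} and \emph{verdict}. A recognizer that takes $S$ steps is then simulated in time $O(S\log^2S)$, and the simulation is on-line if the recognizer is. Conversely, a multitape machine that runs in time $T\ge n$ is simulated in $O(T)$ steps by a rational saturated-linear network \citep{ss95}. Each unit of that network is a difference of two ReLU units. This proves (1).

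For (2), the time hierarchy theorem \citep{hs66} gives a language that is decidable in time $O(T\log^4T)$ but not in time $O(T\log^2T)$. Apply the two simulations to it.

For (3), there is a context-free language that no multitape machine recognizes on-line in time $o(n^2/\log n)$ \citep{gallaire69,seiferas86}. An RNN that took $o(n^2/\log^3n)$ steps would yield such a machine.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:space}]
For fixed $\epsilon$, the final report in Corollary~\ref{cor:track} has a constant number of bits. Each bit is computed in time $T=O(n\log^2n)$. By the theorem of \citet{williams25}, it is also computable in space $O(\sqrt{T\log T})=O(\sqrt n\log^{3/2}n)$.

For the second statement, we may assume $\delta\le1$. A language decided by a piecewise-affine RNN in $O(n^{2-\delta})$ steps is decidable in time $O(n^{2-\delta}\log^2n)$, and hence in space $O(n^{1-\delta/2}\log^{3/2}n)$. By the space hierarchy theorem, some language decidable in linear space is not decidable within this bound.
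\end{proof}

\end{document}
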